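# Global convergence of quantum circuit training near the parameter-counting threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, gradient methods find the global optimum of a randomly initialized quantum circuit once it has about as many parameters as the target has degrees of freedom. We prove this for state preparation by gradient flow, up to a factor polynomial in the number $n$ of qubits. A standard nearest-neighbor circuit with $O(n^8 2^n)$ parameters converges to any target state with high probability, while $2^{n+1}-2$ parameters are necessary. With fewer parameters and a random target, the flow reaches the best possible fidelity up to a factor $O(n^9)$. We also prove global convergence for ground states and gate synthesis, and for every controllable circuit of sufficient length, with no assumption on singular controls. The proofs bound Rayleigh quotients of a tangent kernel that may be singular, uniformly on a ball around the initialization.

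## 1 Introduction

Training a quantum circuit and shaping a control pulse are non-convex problems, which can have bad local minima (de Fouquieres and Schirmer, 2013; Anschuetz and Kiani, 2022). Simulations nevertheless show a transition: past a certain depth, training from a random point reliably succeeds (Kiani et al., 2020; Wiersema et al., 2020; Larocca et al., 2023). The observed threshold is close to the dimension of the set being searched. To our knowledge, convergence at a comparable depth has not been proved. We prove it using the strategy that Robin et al. (2022) developed for neural networks with fewer parameters than data.

**Overview.** A circuit maps parameters $\theta\in\mathbb R^N$ to a unitary matrix $U(\theta)$ of size $d$, with $d=2^n$ for $n$ qubits. Given a loss $\ell$ on unitary matrices, one follows the gradient flow of $\mathcal L=\ell\circ U$ from a random $\theta_0$. The usual losses are the infidelity to a target state, the energy of a Hamiltonian, and the infidelity to a target gate. By dimension counting, reaching all states requires $N\ge 2d-2$, and reaching all gates requires $N\ge d^2-1$. We ask how many parameters the flow needs to find the target.

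**Context.** Rabitz et al. (2004) observed that transition probabilities have no bad local optima wherever the differential of $U$ is surjective. Parameters where surjectivity fails are called singular controls. They are argued to be harmless for generic systems (Russell et al., 2016) and rarely obstruct simulations (Riviello et al., 2014). The convergence theorems of Long and Rabitz (2011) and Wiedmann et al. (2025) exclude them by hypothesis. Gassiat and Suciu (2024) avoid them through a Brownian initialization, and prove convergence for step-two nilpotent systems, a class that does not include $SU(d)$.

For circuits, Larocca et al. (2023) relate the transition to the saturation of a rank, and Anschuetz (2022) locates it in a random-field model of the landscape. Liu et al. (2023) study the dynamics with a frozen tangent kernel. The closest convergence theorem we know is due to You et al. (2022). It treats trainable rotations separated by fixed Haar-random unitaries, and needs a number of parameters polynomial in $d$ and in a spectral ratio of the Hamiltonian.

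**Challenges.** When $N<d^2-1$, every control is singular and the tangent kernel has a null eigenvalue everywhere. Robin et al. (2022) point out that this does not prevent a convergence proof. It is enough to bound the Rayleigh quotient of the kernel in the directions that the gradient of $\ell$ can take, and to compose this bound with a Kurdyka-Łojasiewicz inequality for $\ell$.

The bound must hold on a whole ball around $\theta_0$. For two-layer networks, they show that a bounded displacement cannot spoil all the useful neurons of a random initialization. That count is unavailable for circuits, because changing one angle rotates every later tangent vector. We replace it by a probabilistic argument. If the quotient is small at a point, then the tangent vectors have abnormal statistics at a non-negligible fraction of the Gaussian perturbations of that point. Such statistics are exponentially unlikely, so a random $\theta_0$ is far from all such points.

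**Contributions.** Sec. 2 gives the definitions, and Sec. 3 the bound on Rayleigh quotients. Sec. 4.1 to 4.3 prove that the following numbers of parameters suffice for global convergence of a fully trainable nearest-neighbor circuit.

| Task | Sufficient | Necessary for all targets |
|---|---|---|
| State preparation | $O(n^8 2^n)$ | $2^{n+1}-2$ |
| Ground state, $q$ distinct energies | $O(n^8 2^n q^2)$ | $2^{n+1}-2$ |
| Gate synthesis, infidelity | $O(n^8 8^n)$ | $4^n-1$ |
| Gate synthesis, log-determinant loss | $O(n^8 4^n)$ | $4^n-1$ |

Sec. 4.4 treats circuits below the counting threshold, and Sec. 4.5 treats arbitrary controllable systems.

## 2 Definitions for circuits and their tangent kernels

Let $d\ge2$, and let $\mathcal H$ be the real space of traceless Hermitian $d\times d$ matrices, with $\langle v,w\rangle=\operatorname{tr}(vw)$. Unmarked norms are Euclidean or Frobenius, and $\mathcal B(\theta,r)$ is the closed Euclidean ball. The letter $g$ denotes a standard Gaussian vector of $\mathbb R^N$, independent of everything else.

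**Definition 2.1 (Circuit).** A circuit of period $m$ is an $m$-periodic sequence of pairs $(D_j,H_j)\in\mathcal H^2$ with $0<\|H_j\|_{\rm op}\le1$. For $\theta\in\mathbb R^N$, set
$$V_j(x)=e^{-i(D_j+xH_j)},\qquad U_j(\theta)=V_j(\theta_j)\cdots V_1(\theta_1),\qquad U=U_N .$$
The circuit is *controllable* if the values of $U_m$ generate a dense subgroup of $SU(d)$. The initialization $\theta_0$ has independent coordinates, with a common law $\mu$ that has a density.

Taking $D_j=0$ gives alternating-operator circuits. Taking $m=1$ gives piecewise constant control of a system with drift and one control field.

**Definition 2.2 (Chain circuit).** The chain circuit on $n\ge2$ qubits has $D_j=0$ and $m=3n-1$. Its generators are the Pauli matrices
$$\sigma^x_1,\dots,\sigma^x_n,\qquad \sigma^z_1,\dots,\sigma^z_n,\qquad \sigma^z_1\sigma^z_2,\dots,\sigma^z_{n-1}\sigma^z_n,$$
and $\mu$ is uniform on $[0,2\pi)$.

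**Definition 2.3 (Gradient, Rayleigh quotient).** The gradient of a smooth $\ell:SU(d)\to\mathbb R$ is the matrix $G(U)\in\mathcal H$ such that $\frac{d}{dt}\ell(Ue^{-itX})|_{t=0}=\langle G(U),X\rangle$ for all $X\in\mathcal H$. The tangent vectors of the circuit are
$$X_j(\theta)=iU^{-1}\partial_jU=iU_{j-1}^{-1}V_j^{-1}V_j'\,U_{j-1}\in\mathcal H .$$
The tangent kernel is $\sum_jX_j\otimes X_j$, and its Rayleigh quotient at $v\ne0$ is
$$\mathrm R_\theta(v)=\frac1{\|v\|^2}\sum_{j=1}^N\langle v,X_j(\theta)\rangle^2 .$$

We have $\|X_j\|_{\rm op}\le1$ and $\partial_j\mathcal L=\langle G,X_j\rangle$. All derivatives of $\mathcal L$ are bounded, so the gradient flow $\partial_t\theta=-\nabla\mathcal L(\theta)$ exists for all times. We write $\theta(t)$ for the flow started at $\theta_0$.

**Definition 2.4 (Scrambling).** Let $b$ be a multiple of $m$, and $a,p\in(0,1]$. Write $\mu_s$ for the convolution of $\mu$ with $\mathcal N(0,s^2)$. The circuit is $(b,a,p)$-*scrambling* if, for all $s\in[0,1]$ and all unit $v\in\mathcal H$, the variable $Y=\langle v,X_b(\theta)\rangle$ with $\theta\sim\mu_s^{\otimes b}$ satisfies
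$$\mathbb P(|Y|\ge a)\ge p\qquad\text{and}\qquad \mathbb E\,Y^2\le a^2/p .$$

This property concerns one direction and one block of $b$ random gates. It is verified in Proposition 3.6 for all the circuits we use.

## 3 Rayleigh quotients on a ball around the initialization

### 3.1 Context: confinement by a Kurdyka-Łojasiewicz inequality

The following statement combines the composition principle of Robin et al. (2022) with the classical bound on the length of a trajectory (Bolte et al., 2010; see also Oymak and Soltanolkotabi, 2019).

**Proposition 3.1 (Confinement).** Let $\mathcal V\subseteq\mathcal H$ be a subspace. Assume that $G(U)\in\mathcal V$ and $\|G(U)\|\ge\beta(\ell(U))$ for all $U$, where $\beta\ge0$ and
$$\Lambda=\int_{\min\ell}^{\max\ell}\frac{du}{\beta(u)}<\infty .$$
Assume that $\mathrm R_\theta(v)\ge\lambda$ for all $\theta\in\mathcal B(\theta_0,r)$ and $v\in\mathcal V\setminus\{0\}$, and that $\Lambda^2<r^2\lambda$. Then the flow stays in the ball, satisfies $-\partial_t\mathcal L\ge\lambda\beta(\mathcal L)^2$, and converges to a point where $G=0$.

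The proof is in Appendix A.2.1. Since $\beta$ may vanish, the flow is allowed to cross the levels of saddle points.

### 3.2 Contribution: degenerate points are far from a random point

**Definition 3.2 (Tame maps).** A map $f:\mathbb R^N\to\mathbb R^M$ is $B$-*tame* if each coordinate extends to an entire function on $\mathbb C^N$ such that
$$\mathbb E\,|f_j(\theta+sg)|\le B\qquad\text{for all }\theta\in\mathbb R^N\text{ and }s\in\mathbb C\text{ with }|s|\le N^{-1/2}.$$

Given $a,p\in(0,1]$ and $B\ge1$, we use the constants
$$k=\Big\lceil\log_2\frac{256B}{pa}\Big\rceil,\qquad \rho=\frac p{64k},\qquad T=\frac{48\sqrt k}{p},$$
$$\tau=\frac1{480\,kT\sqrt N},\qquad r=\tau\sqrt{\frac{\rho M}2},\qquad \lambda=\frac{pa^2M}{128}.\tag{1}$$

**Definition 3.3 (Irregular vectors).** For $y\in\mathbb R^M$, let $\nu(y,u)$ be the number of indices with $|y_j|\ge u$. The vector $y$ is *irregular* if $\nu(y,a/2)\le pM/2$ or $\nu(y,2Ta)\ge\rho M$.

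An irregular vector thus has too few coordinates of the expected size, or too many large ones.

**Proposition 3.4 (Degeneracy spreads).** There are scales $s_0,\dots,s_{2k}\in[\tau,1]$ with the following property. Let $f$ be $B$-tame, and let $E$ be a Borel set containing all points at which the value of $f$ is irregular. If $\|f(\theta')\|^2\le\lambda$ for some $\theta'\in\mathcal B(\theta,r)$, then
$$\sum_{i=0}^{2k}\mathbb P(\theta+s_ig\in E)\ \ge\ \rho^2e^{-\rho M/2}.$$

The proof is in Appendix A.2.2. Along a Gaussian line through $\theta'$, each coordinate of $f$ is close to a polynomial of degree less than $k$. A polynomial that is small at the origin either stays small nearby or is large at a Chebyshev node. These alternatives produce the two kinds of irregularity. Moving the center of the Gaussian from $\theta'$ to $\theta$ then costs a factor $e^{-r^2/\tau^2}$.

For a $(b,a,p)$-scrambling circuit, we take $M=\lfloor N/b\rfloor$ and $B=C_1d$ in (1), where $C_1$ is the absolute constant of Lemma A.1.

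**Proposition 3.5 (Rayleigh quotients on a ball).** Consider a $(b,a,p)$-scrambling circuit and a nonzero subspace $\mathcal V\subseteq\mathcal H$. There are $C,c>0$, depending only on $p$, such that the following holds. If $N\ge Cbk^2\dim\mathcal V$, then with probability at least $1-e^{-cN/(bk)}$,
$$\mathrm R_\theta(v)\ge\lambda\qquad\text{for all }\theta\in\mathcal B(\theta_0,r)\text{ and }v\in\mathcal V\setminus\{0\}.$$
Moreover, $r^2\lambda\ge c\,a^2N/(b^2k^4)$.

The proof is in Appendix A.2.3. Only the dimension of $\mathcal V$ enters the condition, so the kernel may be singular on $\mathcal H$. Counting coordinates that are not small follows the small-ball method of Koltchinskii and Mendelson (2015). Obtaining uniform bounds through a Gaussian change of measure is related to the PAC-Bayesian argument of Oliveira (2016).

**Proposition 3.6 (Circuits that scramble).**

(a) The chain circuit is $(b,a,p)$-scrambling with $b=O(n^2)$, $a=1/(2\sqrt d)$ and $p=1/1104$.

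(b) Every controllable circuit is $(b,a,p)$-scrambling for some $(b,a,p)$.

The proof is in Appendix A.3. Part (a) relies on the spectral gap of local random circuits, due to Brandão et al. (2016).

## 4 Case studies

Sec. 4.1 to 4.4 concern the chain circuit, and $C,c$ denote absolute constants there. Since $k=O(n)$, the event of Proposition 3.5 has probability at least $1-e^{-cN/n^3}$ once $N\ge Cn^4\dim\mathcal V$. We also have
$$\lambda\ge\frac{cN}{n^2d},\qquad r^2\lambda\ge\frac{cN}{n^8d}.\tag{2}$$
Fix a unit input vector $\psi_0\in\mathbb C^d$, and let
$$\mathcal V_0=\{x\psi_0^\dagger+\psi_0x^\dagger:\ x\perp\psi_0\},\qquad\dim\mathcal V_0=2d-2 .$$

### 4.1 State preparation with a nearly minimal number of parameters

For a unit target $\phi$, let $F(\theta)=|\phi^\dagger U(\theta)\psi_0|^2$ be the fidelity, and $\mathcal L=1-F$.

**Proposition 4.1 (State preparation).** Let $N\ge Cn^82^n$. With probability at least $1-e^{-cN/n^3}$, simultaneously for all targets with $F(\theta_0)>0$, the flow converges and
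$$1-F(\theta(t))\le\frac1{F(\theta_0)}\exp\Big(-\frac{cN\,t}{n^22^n}\Big).$$

*Proof.* Consider first $\ell(U)=\psi_0^\dagger U^\dagger OU\psi_0$ for any Hermitian $O$. Set $x=i(U^\dagger OU-\ell(U))\psi_0$, which is orthogonal to $\psi_0$. Differentiating gives
$$G=i[U^\dagger OU,\psi_0\psi_0^\dagger]=x\psi_0^\dagger+\psi_0x^\dagger\in\mathcal V_0,\qquad\|G\|^2=2\operatorname{Var}_{U\psi_0}(O).\tag{3}$$
For $O=I-\phi\phi^\dagger$, we get $\|G\|^2=2F(1-F)$, hence $\Lambda=\pi/\sqrt2$. By (2), Proposition 3.1 applies on the event of Proposition 3.5 for $\mathcal V_0$, which does not depend on $\phi$. Therefore $\partial_tF\ge2\lambda F(1-F)$, and $(1-F)/F$ decays at rate at least $2\lambda$. ∎

If $N<2d-2$, the reachable states form a null set. The number of parameters is therefore optimal up to a factor $O(n^8)$.

### 4.2 Ground states without a spectral gap

**Proposition 4.2 (Energy minimization).** Let $O$ be Hermitian with $q$ distinct eigenvalues, and $\ell(U)=\psi_0^\dagger U^\dagger OU\psi_0$. Let $N\ge Cn^82^nq^2$. With probability at least $1-e^{-cN/n^3}$, the flow converges to parameters that prepare a ground state of $O$. The energy converges exponentially fast.

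The proof is in Appendix A.4.1. Each interval between consecutive eigenvalues contributes $\pi/\sqrt2$ to $\Lambda$, whatever its length, so the depth does not depend on the spectral gap. For unweighted constraint satisfaction Hamiltonians with polynomially many clauses, $q$ is polynomial in $n$, and $2^n\mathrm{poly}(n)$ parameters suffice. For an arbitrary Hamiltonian, $q\le2^n$.

### 4.3 Gate synthesis

**Proposition 4.3 (Gate infidelity).** Let $W$ be unitary, $\ell(U)=1-|\operatorname{tr}W^\dagger U|^2/d^2$, and $N\ge Cn^88^n$. With probability at least $1-e^{-cN/n^3}$, the flow converges and the loss tends to zero exponentially fast.

The proof is in Appendix A.4.2. The bound exceeds the counting threshold by about a factor $d$, because this loss has about $d/2$ critical levels. The excess disappears for a loss without intermediate critical levels. To state this, we add one trainable global phase $\eta$, initialized independently with $\sqrt N\eta$ uniform on $[0,2\pi)$.

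**Proposition 4.4 (Log-determinant loss).** Let $W$ be unitary, $\delta\in(0,1)$, and
$$\mathcal L(\theta,\eta)=-\log\Big|\det\tfrac12\big(I+e^{-i\sqrt N\eta}\,W^\dagger U(\theta)\big)\Big| .$$
Let $N\ge Cn^84^n\log(2/\delta)$. With probability at least $1-\delta-e^{-cN/n^3}$, the flow converges to a solution of $e^{-i\sqrt N\eta}U(\theta)=W$, and the loss decays at rate at least $\lambda/2$.

The proof is in Appendix A.4.3.

### 4.4 Below the counting threshold

When $N<2d-2$, the kernel is singular even on $\mathcal V_0$. The quotient in the direction of the current gradient can still be controlled.

**Proposition 4.5 (Nearly optimal fidelity).** Let $Cn^4\le N\le2^n$, and let $\phi$ be uniform on the unit sphere and independent of $\theta_0$. With probability at least $1-2e^{-cN/n^3}$,
$$\frac{c}{n^8}\cdot\frac N{2^n}\ \le\ \lim_{t\to\infty}F(\theta(t))\ \le\ \sup_\theta F(\theta)\ \le\ Cn\cdot\frac N{2^n}.$$

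The proof is in Appendix A.4.4. We apply Proposition 3.4 directly to the partial derivatives of the amplitude $\phi^\dagger U\psi_0$. The only union bound is then over one complex phase.

### 4.5 Arbitrary controllable systems

**Proposition 4.6 (Long random controls avoid traps).** For every controllable circuit and every initial law $\mu$ with a density, there are $N_0$ and $c>0$ with the following property. Let $N\ge N_0$, and let $\ell$ be any loss from Proposition 4.2 or 4.3. With probability at least $1-e^{-cN}$, the flow converges to parameters where $\mathcal L=\min_{SU(d)}\ell$.

The proof is in Appendix A.4.5. The system need not be generic, and $\mathcal L$ may have bad local minima. The probability of being attracted to them is exponentially small in the length of the control.

## 5 Conclusion

Gradient flow from a random initialization prepares quantum states with a number of parameters that is optimal up to a polynomial in the number of qubits. For sufficiently long circuits, controllability alone gives global convergence with high probability.

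Our bounds do not locate the threshold exactly. For the gate infidelity, and for Hamiltonians with exponentially many energies, they exceed the counting bound by a power of $d$. In particular, we do not prove the threshold $d^2$ that Kiani et al. (2020) observed for the Frobenius loss. All statements concern continuous time and exact gradients.

## A Appendix

### A.1 Notation summary

| Symbol | Meaning |
|---|---|
| $d,\ N,\ m$ | Dimension, number of parameters, period |
| $b,\ M$ | Length and number of scrambling blocks |
| $X_j,\ G$ | Tangent vectors, gradient of $\ell$ |
| $\beta,\ \Lambda$ | Lower bound on the slope of $\ell$, integral of $1/\beta$ |
| $r,\ \lambda$ | Radius of the ball, lower bound on the quotient |
| $k,\ \rho,\ T,\ \tau$ | Auxiliary constants from (1) |

### A.2 Proofs of the general statements

#### A.2.1 Confinement (Proposition 3.1)

On the ball, $\|\nabla\mathcal L\|^2\ge\lambda\|G\|^2\ge\lambda\beta(\mathcal L)^2$. If $\theta_0$ is critical, the claims follow at once.

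Otherwise $\nabla\mathcal L$ never vanishes along the flow, and we can parameterize the trajectory by $u=\mathcal L(\theta(t))$. Its length up to the first exit from the ball is
$$\int\frac{du}{\|\nabla\mathcal L\|}\le\frac{\Lambda}{\sqrt\lambda}<r .$$
Hence it never exits. Having finite length, it converges to a critical point in the ball, where $\lambda\|G\|^2\le\|\nabla\mathcal L\|^2=0$. ∎

#### A.2.2 Degeneracy spreads (Proposition 3.4)

**A polynomial inequality.** Let $x_i=\cos\frac{(2i-1)\pi}{4k}$ for $1\le i\le2k$, and $x_0=1/(240kT)$. Set $s_i=|x_i|/(2\sqrt N)$. For $i\geq1$ we have $|x_i|\ge1/(2k)\ge x_0$, so all scales lie in $[\tau,1]$.

Let $P$ be a real polynomial of degree less than $k$, and $\|P\|_\infty$ its maximum modulus on $[-1,1]$. By Bernstein's inequality, $t\mapsto P(\cos t)$ is $k\|P\|_\infty$-Lipschitz. Every $t\in[0,\pi]$ is within $\pi/(4k)$ of the angle of a node. Thus
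$$\|P\|_\infty\le(1-\pi/4)^{-1}\max_{i\ge1}|P(x_i)|\le5\max_{i\ge1}|P(x_i)| .$$
Bernstein's inequality also gives $|P'|\le2k\|P\|_\infty$ on $[-\frac12,\frac12]$. Therefore
$$|P(x_0)-P(0)|\le10kx_0\max_{i\ge1}|P(x_i)|.\tag{4}$$

**Approximation along a Gaussian line.** Let $u(x)=f(\theta'+xg/(2\sqrt N))$, and expand $u_j(x)=\sum_lc_{jl}x^l$. Cauchy's formula on $|x|=2$ and tameness give $\mathbb E|c_{jl}|\le B2^{-l}$.

Let $P_j$ be the part of degree less than $k$, and $e_j=\sum_{l\ge k}|c_{jl}|$. Then $P_j(0)=u_j(0)$ and $|u_j-P_j|\le e_j$ on $[-1,1]$. By Markov's inequality,
$$\mathbb P(e_j>a/8)\le16B2^{-k}/a\le p/16 .$$

**The alternative.** Suppose that an index $j$ satisfies
$$|u_j(0)|<a/4,\qquad e_j\le a/8,\qquad |u_j(x_i)|<2Ta\ \text{ for all }i\ge1 .$$
Then $|P_j(x_i)|\le3Ta$ for $i\ge1$, and (4) gives $|P_j(x_0)-P_j(0)|\le a/8$. Hence $|u_j(x_0)|<a/2$.

Since $\|u(0)\|^2\le\lambda$, at most $16\lambda/a^2=pM/8$ indices fail the first condition. It follows that
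$$\mathbb E\,\nu(u(x_0),a/2)\le\frac{pM}8+\frac{pM}{16}+\sum_{i=1}^{2k}\mathbb E\,\nu(u(x_i),2Ta).\tag{5}$$

Suppose that, for each $i\ge1$, the vector $u(x_i)$ is irregular with probability less than $\rho$. Each term of the last sum is then at most $2\rho M$, so the right side of (5) is at most $pM/4$. By Markov's inequality, $u(x_0)$ is irregular with probability at least $1/2\geq\rho$.

In all cases, using the symmetry of $g$, some $i\in\{0,\dots,2k\}$ satisfies $\mathbb P(\theta'+s_ig\in E)\ge\rho$.

**Moving the center.** The density of $\mathcal N(\theta',s^2I)$ with respect to $\mathcal N(\theta,s^2I)$ has second moment $\exp(\|\theta'-\theta\|^2/s^2)$. By Cauchy-Schwarz,
$$\rho^2\le e^{r^2/\tau^2}\,\mathbb P(\theta+s_ig\in E).$$
The result follows from $r^2/\tau^2=\rho M/2$. ∎

#### A.2.3 Rayleigh quotients on a ball (Proposition 3.5)

For $v\in\mathcal H$, let $f^v(\theta)=(\langle v,X_{jb}(\theta)\rangle)_{1\le j\le M}$. For later use, let $A(\theta)=\phi^\dagger U(\theta)\psi_0$, and for a complex $\omega$ of modulus one let $h^\omega=(2\operatorname{Re}(\omega\,\partial_{jb}A))_{1\le j\le M}$.

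**Lemma A.1 (Circuits are tame).** There is an absolute constant $C_1\ge1$ such that the maps $f^v$ with $\|v\|=1$, and the maps $h^\omega$, are $C_1d$-tame.

*Proof.* For $x$ real and $w$ complex, the Dyson series gives
$$V_j(x+w)=V_j(x)\sum_{l\ge0}w^lZ_l,\qquad Z_0=I,\quad\|Z_l\|_{\rm op}\le1/l! .$$
In particular, $V_j(x+w)$ and $V_j'(x+w)$ have operator norm at most $e^{|w|}$. Moreover, $V_j(x+w)^\dagger V_j(x+w)$ is the sum of $I$, a term linear in $(w,\bar w)$, and a remainder of operator norm at most
$$e^{2|w|}-1-2|w|\le2|w|^2e^{2|w|}.$$

Take $w=sg_j$ with $|s|\le N^{-1/2}$. The linear term has mean zero, so $\mathbb E\,V_j^\dagger V_j\preceq(1+C_0/N)I$, where $C_0=2\,\mathbb E[g_j^2e^{2|g_j|}]$. The same bounds hold for $V_j^{-1}$, which is the gate associated with $(-D_j,-H_j)$. By independence, a product of such factors with distinct indices has expected squared Frobenius norm at most $e^{C_0}d$.

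At the point $\theta+sg$, we have
$$|\operatorname{tr}(vX_j)|\le e^{2|g_j|}\|U_{j-1}^{-1}\|\,\|U_{j-1}\|,\qquad|\partial_jA|\le e^{|g_j|}\|V_N\cdots V_{j+1}\|\,\|U_{j-1}\| .$$
The matrix factors are independent of $g_j$, so both expectations are $O(d)$ by Cauchy-Schwarz. Finally, the entire extension of $2\operatorname{Re}(\omega\,\partial_jA)$ is $z\mapsto\omega\,\partial_jA(z)+\overline{\omega\,\partial_jA(\bar z)}$, and the bound applies to both terms. ∎

Call $y\in\mathbb R^M$ *typical* if $\nu(y,a)>pM/2$ and $\nu(y,Ta)<\rho M$. A vector within distance $a/2$ of a typical vector, in the maximum norm, is not irregular.

**Lemma A.2 (One direction).** Let $v\in\mathcal H$ with $1\le\|v\|\le2$, let $s\in[0,1]$, and $\theta\sim\mu_s^{\otimes N}$. Then $f^v(\theta)$ is typical with probability at least $1-2e^{-\rho M}$.

*Proof.* Let $\theta^{(j)}$ be the $j$-th block of $b$ parameters. By periodicity,
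$$f_j^v(\theta)=\big\langle U_{(j-1)b}\,v\,U_{(j-1)b}^\dagger,\ X_b(\theta^{(j)})\big\rangle .$$
The first argument depends only on earlier blocks and has norm $\|v\|$. Conditionally on these blocks, scrambling gives
$$\mathbb P(|f_j^v|\ge a)\ge p,\qquad\mathbb P(|f^v_j|\ge Ta)\le\frac4{pT^2}\le\frac\rho{e^2}.$$
Both counts can therefore be compared with binomial variables. Chernoff's bounds give
$$\mathbb P\big(\nu(f^v,a)\le pM/2\big)\le e^{-pM/8}\le e^{-\rho M},\qquad\mathbb P\big(\nu(f^v,Ta)\ge\rho M\big)\le e^{-\rho M}.\qquad∎$$

*Proof of Proposition 3.5.* The unit sphere of $\mathcal V$ has an $a/(2\sqrt d)$-net of size at most $(1+4\sqrt d/a)^{\dim\mathcal V}\le e^{k\dim\mathcal V}$. Let $E$ be the set of $\theta$ for which $f^v(\theta)$ fails to be typical for some $v$ in the net. Since $\|X_j\|\le\sqrt d$, the set $E$ contains every point at which $f^v$ is irregular for some unit $v\in\mathcal V$. By Lemma A.2,
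$$\mathbb P(\theta_0+s_ig\in E)\le2e^{k\dim\mathcal V-\rho M}.$$

If the conclusion fails at $\theta_0$, then $\|f^v(\theta')\|^2\le\mathrm R_{\theta'}(v)<\lambda$ for some unit $v\in\mathcal V$ and some $\theta'$ in the ball. Proposition 3.4 then applies with $\theta=\theta_0$. Averaging its conclusion over $\theta_0$, we bound the probability of failure by
$$\rho^{-2}e^{\rho M/2}\sum_{i=0}^{2k}\mathbb P(\theta_0+s_ig\in E)\ \le\ 2(2k+1)\rho^{-2}e^{k\dim\mathcal V-\rho M/2}.\tag{6}$$
This is at most $e^{-\rho M/4}$ when $M\ge Ck^2\dim\mathcal V$. The stated probability and the bound on $r^2\lambda$ follow from (1) and $M\ge N/(2b)$. ∎

### A.3 Computations for scrambling (Proposition 3.6)

Let $\pi_t(U)$ be the $t$-th tensor power of the map $Z\mapsto UZU^\dagger$ on complex matrices. Its Haar average $\Pi$ is the orthogonal projection onto the invariant tensors. Let $S=\mathbb E\,\pi_t(U_m)$, with parameters of law $\mu_s$.

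Take $b=m(l+1)$. Then $X_b=U_{ml}^\dagger\,h\,U_{ml}$, where $h$ is distributed as $X_m$ and is independent of $U_{ml}$. For $Y=\langle v,X_b\rangle$ with $\|v\|=1$, we get
$$\mathbb E[Y^t\mid h]=\langle S^lv^{\otimes t},h^{\otimes t}\rangle .\tag{7}$$
Replacing $U_{ml}$ by a Haar unitary changes this value by at most $d^{t/2}\|S^l-\Pi\|_{\rm op}$. Since $\mathcal H$ is irreducible, the Haar value for $t=2$ is $\|h\|^2/(d^2-1)$.

#### A.3.1 The chain circuit

Here $\mu_s$ is uniform modulo $2\pi$ for all $s$. Thus $S=S_m\cdots S_1$, where $S_j$ is the orthogonal projection onto the tensors fixed by all $\pi_t(e^{-ixH_j})$. Let $P_i$ be the Haar average of $\pi_t$ over the unitaries acting on qubits $i$ and $i+1$.

We use Theorem 5 of Brandão et al. (2016) in the following form: *for each $t$, there is $\gamma_t>0$ such that for all $n\ge2$,*
$$\sum_{i=1}^{n-1}(I-P_i)\succeq\gamma_t(I-\Pi).$$

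Let $t\in\{2,4\}$. The five generators supported on qubits $i,i+1$ generate $\mathfrak{su}(4)$. The sum of the corresponding $I-S_j$ therefore dominates a positive multiple of $I-P_i$. That multiple is independent of $n$, because these operators act on a tensor factor of fixed dimension. Each generator belongs to at most two pairs, so
$$\sum_{j=1}^m(I-S_j)\succeq\gamma(I-\Pi)\qquad\text{for an absolute }\gamma>0 .$$

We pass from the sum to the product as in Anshu et al. (2016). Let $y_0\in\ker\Pi$ and $y_j=S_jy_{j-1}$. The quantity $\|(I-S_i)y_j\|$ vanishes at $j=i$. At a later step $j$, it cannot increase if $H_j$ commutes with $H_i$, and it increases by at most $\|y_j-y_{j-1}\|$ otherwise. Each generator fails to commute with at most three others. Hence
$$\gamma\|y_m\|^2\le\sum_i\|(I-S_i)y_m\|^2\le9\sum_j\|y_j-y_{j-1}\|^2=9\big(\|y_0\|^2-\|y_m\|^2\big).$$
Thus $\|S^l-\Pi\|_{\rm op}\le(1+\gamma/9)^{-l/2}\le d^{-4}/2$ for some $l=O(n)$, which gives $b=O(n^2)$.

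It remains to estimate the Haar moments. The matrix $h$ is conjugate to a Pauli matrix, so the Haar second moment is $d/(d^2-1)\in[1/d,2/d]$. The group $SU(d)$ with the Frobenius metric has Ricci curvature $d/2$. It therefore satisfies the Poincaré inequality $\operatorname{Var}f\le\frac2d\mathbb E\|\nabla f\|^2$ (Anderson et al., 2010, Sec. 4.4 and Appendix F). The function $Y=\langle v,U^\dagger hU\rangle$ has gradient of norm at most $2$. Applying the inequality to $Y^2$ gives, under the Haar measure,
$$\mathbb E\,Y^4\le(\mathbb E\,Y^2)^2+\frac{32}d\,\mathbb E\,Y^2\le\frac{68}{d^2}.$$

By (7), the circuit satisfies $1/(2d)\le\mathbb E\,Y^2\le3/d$ and $\mathbb E\,Y^4\le69/d^2$. The Paley-Zygmund inequality gives $\mathbb P(Y^2\ge1/(4d))\ge1/1104$. Finally, $\mathbb E\,Y^2\le12a^2\le a^2/p$. ∎

#### A.3.2 Controllable circuits

Take $t=2$. Suppose that $Sy=\zeta y$ with $y\ne0$ and $|\zeta|=1$. By strict convexity of the norm, $\pi_2(U_m(\theta))y=\zeta y$ almost surely. Since $\mu_s$ has a density, this holds for all $\theta$ by analyticity. By controllability, the line $\mathbb Cy$ is invariant under $SU(d)$. This group has no nontrivial characters, so $\Pi y=y$.

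The restriction of $S$ to $\ker\Pi$ is therefore a contraction with spectral radius less than one. It depends continuously on $s\in[0,1]$. By Dini's theorem, $\|S^l-\Pi\|_{\rm op}\to0$ uniformly in $s$.

The gate $V_m$ is not constant, since $H_m\ne0$ makes its eigenvalues unbounded on the imaginary axis. By analyticity, $X_m\neq0$ almost surely. So $\mathbb E\|h\|^2$ is positive, and it is continuous in $s$. By (7), there are $b$ and $a\in(0,1]$ such that $\mathbb E\,Y^2\ge2a^2$ for all $s$ and all unit $v$. Since $Y^2\le d$, both conditions of Definition 2.4 hold with $p=a^2/d$. ∎

### A.4 Computations for the case studies

We use Theorem 2 of Lee et al. (2019): *for a $C^1$ map with everywhere invertible differential, the points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set.*

Apply this to the time-one map of the flow. Since $\theta_0$ has a density, the flow almost surely does not converge to a strict saddle, meaning a critical point whose Hessian has a negative eigenvalue.

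#### A.4.1 Ground states (Proposition 4.2)

Let $E_1<\dots<E_q$ be the eigenvalues of $O$. The case $q=1$ is trivial. For each $i<q$, the matrix $(O-E_i)(O-E_{i+1})$ is positive semidefinite. A state of energy $u$ thus has variance at least $(u-E_i)(E_{i+1}-u)$. By (3), we may take
$$\beta(u)=\sqrt{2(u-E_i)(E_{i+1}-u)}\quad\text{on }[E_i,E_{i+1}],\qquad\Lambda=\frac{(q-1)\pi}{\sqrt2}.$$
By (2) and Propositions 3.1 and 3.5, with the stated probability the flow converges to some $\theta_\infty$ in the ball, where $G=0$. By (3), $U(\theta_\infty)\psi_0$ is an eigenvector of $O$.

The map $\theta\mapsto[U(\theta)\psi_0]$ into projective space is a submersion at $\theta_\infty$. Indeed, otherwise some nonzero $x\perp\psi_0$ would satisfy $\operatorname{Re}(x^\dagger X_j\psi_0)=0$ for all $j$. The quotient would then vanish at $x\psi_0^\dagger+\psi_0x^\dagger\in\mathcal V_0$.

At an excited eigenvector, the energy has a negative second derivative along a rotation towards a ground state. This direction lifts through the submersion and makes $\theta_\infty$ a strict saddle. The limit is therefore almost surely a ground state. Near $E_1$, we have $\beta(u)^2\ge(E_2-E_1)(u-E_1)$, which gives exponential convergence. ∎

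#### A.4.2 Gate infidelity (Proposition 4.3)

Multiply $W^\dagger U$ by a phase to obtain a unitary $Q$ with trace $z\ge0$. Let $e^{i\alpha_1},\dots,e^{i\alpha_d}$ be its eigenvalues. Differentiating gives
$$G=-\frac{2z}{d^2}\cdot\frac{Q-Q^\dagger}{2i},\qquad\|G\|^2=\frac{4z^2}{d^4}\sum_jy_j(2-y_j),\qquad y_j=1-\cos\alpha_j .$$
The vector $y$ lies in the polytope $\{y\in[0,2]^d:\sum_jy_j=d-z\}$. The concave function $\sum_jy_j(2-y_j)$ is minimized at a vertex, where at most one coordinate lies outside $\{0,2\}$. Let $\xi\in[0,2)$ be the residue of $d-z$ modulo $2$. With $u=1-z^2/d^2$, we may take
$$\beta(u)=\frac{2z}{d^2}\sqrt{\xi(2-\xi)},\qquad\Lambda=\int_0^d\frac{dz}{\sqrt{\xi(2-\xi)}}=\frac{\pi d}2 .$$
Apply Propositions 3.1 and 3.5 with $\mathcal V=\mathcal H$. By (2), with the stated probability the flow converges to a point where $G=0$ and the $X_j$ span $\mathcal H$.

Suppose that $z<d$ at this point. We multiply one eigenvalue of $Q$ by $e^{-it}$. This is an admissible variation after correcting the global phase, which $\ell$ ignores.

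- If $z=0$, choose any eigenvalue. The squared modulus of the trace becomes $2-2\cos t$.
- If $z>0$, then $Q$ is Hermitian and has an eigenvalue $-1$, which we choose. The squared modulus becomes $(z+1)^2+1-2(z+1)\cos t$.

In both cases $\ell$ has a negative second derivative, so the limit is a strict saddle. Hence $z=d$ almost surely. Near $u=0$, the function $\beta(u)^2$ is bounded below by a positive multiple of $u$, which gives exponential convergence. ∎

#### A.4.3 Log-determinant loss (Proposition 4.4)

Let $e^{i\alpha_j}$ be the eigenvalues of $e^{-i\sqrt N\eta}W^\dagger U$. Then $\mathcal L=-\sum_j\log|\cos(\alpha_j/2)|$, which vanishes only when this matrix is the identity.

On $U(d)$, the gradient $G$ of the loss is Hermitian with eigenvalues $-\frac12\tan(\alpha_j/2)$. The inequality $\tan^2x\ge-2\log|\cos x|$ gives $\|G\|^2\ge\mathcal L/2$. Let $G_0$ be the traceless part of $G$. On the event of Proposition 3.5 for $\mathcal V=\mathcal H$, and for $\theta$ in the ball,
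$$\|\nabla\mathcal L\|^2\ge\lambda\|G_0\|^2+N(\operatorname{tr}G)^2\ge\lambda\|G\|^2\ge\lambda\mathcal L/2,$$
where we used $\lambda\le N$.

Let $\mathcal L_0$ be the initial loss. The inequality between geometric and arithmetic means, and the uniform initial phase, give
$$\mathbb E\,e^{\mathcal L_0/(2d)}\le\frac2\pi\int_0^{\pi/2}(\cos x)^{-1/2}dx\le2 .$$
So $\mathcal L_0\le2d\log(2/\delta)$ with probability at least $1-\delta$.

The loss is smooth with bounded derivatives on its sublevel sets, so the flow is global. As in A.2.1, its length before leaving the ball is at most $\sqrt{8\mathcal L_0/\lambda}$. By (2), this is less than $r$. The flow therefore stays in the ball and converges, with $\mathcal L\le\mathcal L_0e^{-\lambda t/2}$. ∎

#### A.4.4 Below the threshold (Proposition 4.5)

**Lower bound.** Let $\chi=U(\theta)^\dagger\phi$. Then $A=\chi^\dagger\psi_0$ and $\partial_jA=-i\chi^\dagger X_j\psi_0$. Hence $h^\omega(\theta)=f^v(\theta)$, where $v$ is the traceless part of
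$$-i\omega\,\psi_0\chi^\dagger+i\bar\omega\,\chi\psi_0^\dagger .$$
We have $\|v\|\le2$, and projecting onto $\mathcal V_0$ gives $\|v\|^2\ge2(1-|A|^2)$. So $1\le\|v\|\le2$ whenever $|A|^2\le1/2$.

Choose an $a/4$-net of the unit circle with at most $e^k$ points. Let $E_\phi$ be the set of $\theta$ such that $|A(\theta)|^2>1/2$, or such that $h^\omega(\theta)$ is not typical for some $\omega$ in the net. Each coordinate of $h^\omega$ is $2$-Lipschitz in $\omega$. Thus $E_\phi$ contains every point at which some $h^\omega$ is irregular.

Let $\theta=\theta_0+s_ig$. This point is independent of $\phi$, so $\chi$ is uniform on the sphere and independent of $\theta$. In particular,
$$\mathbb P(|A|^2>x)=(1-x)^{d-1}\qquad\text{for }x\in[0,1].\tag{8}$$
Conditioning on $\chi$ fixes $v$, and Lemma A.2 gives
$$\mathbb P(\theta_0+s_ig\in E_\phi)\le2^{1-d}+2e^{k-\rho M}\le4e^{k-\rho M},$$
where we used $\rho M\le d/64$.

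Apply Proposition 3.4 for each fixed $\phi$, and average over $(\theta_0,\phi)$ as in (6). Since $N\ge Cn^4$, with probability at least $1-e^{-cN/n^3}$ we have $\|h^\omega(\theta)\|^2>\lambda$ for all $\omega$ and all $\theta\in\mathcal B(\theta_0,r)$. Choosing $\omega=\bar A/|A|$ shows that $\|\nabla|A|\|\ge\sqrt\lambda/2$ wherever $A\ne0$ in the ball.

Almost surely $A(\theta_0)\ne0$, and $|A|$ increases along the flow $\partial_t\theta=2|A|\nabla|A|$. While the flow is in the ball,
$$\partial_t|A|\ge\frac{\sqrt\lambda}2\|\partial_t\theta\|,\qquad\|\partial_t\theta\|\ge\sqrt\lambda\,|A(\theta_0)| .$$
Since $|A|\le1$, the flow leaves the ball in finite time. At that time $|A|\ge r\sqrt\lambda/2$. By (2), the fidelity is at least $cN/(n^8d)$ from then on.

**Upper bound.** The function $A$ is $2\pi$-periodic and $1$-Lipschitz in each coordinate. A grid of mesh $1/(Nd)$ on the torus therefore approximates $\sup|A|$ within $1/d$, and it has at most $(7d^2)^N$ points. Identity (8) holds at each grid point. A union bound gives $\sup F\le CnN/d$ with probability at least $1-e^{-N}$. ∎
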